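# Manipulative Elicitation Is Hard Even with Uniform Pair Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the winner of an incomplete election is chosen by minimax regret, whoever decides which comparisons to elicit can influence the outcome. Dey proposed a defense that prescribes, for each pair of alternatives, a minimum number of preferences in which the pair must be compared. He showed that carefully chosen non-uniform limits make the attack NP-hard for several voting rules, and he asked what happens when all the limits are equal. We answer this question. With $n$ voters and the common limit $n-1$, making a given alternative the unique winner is NP-complete for every nonconstant, polynomial time computable scoring rule and for the simplified Bucklin rule. For maximin, it is NP-complete with the common limit $n-3$. For Copeland$^\alpha$ with rational $\alpha\in[0,1]$, it is $\Sigma_2^p$-complete, already with the common limit $n-2$. The last result also determines the complexity of the non-uniform problem for Copeland$^\alpha$, which had been stated to be NP-complete.

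## 1 Introduction

Elections with many alternatives must often be decided from partial rankings. Konczak and Lang [KL05] proposed to look for the alternatives that win in some or in all completions, and Xia and Conitzer [XC11] determined the complexity of doing so for many rules. Lu and Boutilier [LB11] instead select an alternative whose worst-case score deficit is smallest. This is the minimax regret approach.

Work on the complexity of elicitation has largely concerned an elicitor who wants to learn the winner with few questions [CS02, Wal08, SY26]. Dey [Dey17] considered an elicitor who knows the preferences and wants a particular alternative to win. He called this *manipulative elicitation* and showed that it is easy for every monotone, neutral rule whose worst score is efficiently computable. He then gave each pair of alternatives a lower limit on the number of preferences that compare it. Under such limits he proved NP-hardness for a class of scoring rules, maximin, Copeland$^\alpha$ and simplified Bucklin. We know of no later improvement of these results.

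### 1.1 Motivation

The limits in the reductions of [Dey17] depend on the profile and on the attacker's favorite. Some pairs must be compared by everyone, and others by no one. An election designer cannot be expected to set such limits. A natural policy asks for every pair to be compared at least $k$ times, for a single number $k$. Whether this policy makes the attack hard is the first open question of [Dey17].

Uniformity removes the main tool of the earlier reductions. As soon as $k<n$, the attacker may conceal any pair, including pairs in the preferences that a reduction adds only to adjust scores.

### 1.2 Our Contribution

We determine the complexity of the uniform problem, in the unique winner model, for all the rules for which [Dey17] proves hardness and for all remaining efficiently computable nonconstant scoring rules.

| Voting rule | Non-uniform limits [Dey17] | One common limit (this paper) |
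|---|---|---|
| Scoring rules | NP-complete for a subclass | NP-complete for all nonconstant, polynomial time computable rules, limit $n-1$ (Theorem 4.1) |
| Maximin | NP-complete | NP-complete, limit $n-3$ (Theorem 4.2) |
| Copeland$^\alpha$, rational $\alpha$ | NP-hard, stated as NP-complete | $\Sigma_2^p$-complete, limit $n-2$ (Theorem 4.3) |
| Simplified Bucklin | NP-complete | NP-complete, limit $n-1$ (Theorem 4.4) |

Uniform limits are a special case of non-uniform ones, so these results imply the earlier hardness results. Theorem 4.1 allows exponentially large scores and assumes no relation between the score vectors for different numbers of alternatives. Theorem 4.3 shows that the membership in NP asserted in [Dey17, Theorem 4.5] fails unless $\mathsf{NP}=\Sigma_2^p$.

For scoring rules, the main idea is to make the attacker enforce the missing limits. We add two *guards* whose scores are so high that the attacker must spend nearly all of their pairs on lowering them. A guard ranked between two alternatives then prevents their comparison from being concealed, with few exceptions. Replicating the instance makes these exceptions harmless.

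## 2 Preliminaries and Problem Formulation

A *profile* $(\succ_i)_{i\in[n]}$ consists of $n$ linear orders, called *votes*, over $m$ alternatives. Position 1 is the top. A set written inside a vote is listed in an arbitrary order. We write $N(a,b)$ for the number of votes with $a$ above $b$. The *margin* of $a$ over $b$ is $N(a,b)-N(b,a)$, and $a$ *beats* $b$ if this margin is positive.

- **Scoring rules.** For each $m\ge2$ there is an integer vector $\alpha_1\ge\dots\ge\alpha_m$, and position $j$ earns $\alpha_j$ points. We assume throughout that $\alpha_1>\alpha_m$ and that the vector can be computed, in binary, in time polynomial in $m$.
- **Maximin.** The score of $a$ is $\min_{b\ne a}N(a,b)$.
- **Copeland$^\alpha$.** An alternative earns 1 for each alternative it beats and $\alpha$ for each margin equal to zero.
- **Simplified Bucklin.** The score of $a$ is the least $j$ such that a strict majority of the votes rank $a$ in the top $j$ positions. For this rule, lower scores are better.

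We write $s(a)$ for the score of $a$ in the given complete profile.

### 2.1 Minimax Regret and Uniform Limits

An *elicitation* is a tuple $Q=(Q_i)_{i\in[n]}$ of strict partial orders with $Q_i\subseteq{\succ_i}$. A *completion* extends every $Q_i$ to a linear order. The *regret* of $a$ in a completion is the absolute difference between the best score and the score of $a$. Let $\mathrm{MR}(a)$ be the maximum regret of $a$ over all completions. The winners of $Q$ are the alternatives that minimize $\mathrm{MR}$.

**Definition 2.1 (Uniform Manipulative Elicitation).** The input is a profile, an alternative $c$ and an integer $k$, the *limit*. Decide whether $c$ is the unique winner of some elicitation in which every pair of alternatives is comparable in at least $k$ of the partial orders.

Allowing a separate limit for each pair gives the problem *Manipulative Elicitation with Candidate Pair Limit* of [Dey17].

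Vote $i$ *hides* a pair if the pair is incomparable in $Q_i$. With limit $n-h$, each pair can be hidden at most $h$ times. We write $a\to_i b$ if $a\succ_i b$ and vote $i$ hides $\{a,b\}$, and $a\to b$ if this holds for some $i$. Transitivity of $Q_i$ gives the following.

**Observation 2.1.** If $a\succ_i x\succ_i b$ and $a\to_i b$, then $a\to_i x$ or $x\to_i b$.

To *lift* an alternative over a block immediately above it is to hide exactly its pairs with that block. To *drop* it below a block immediately below it is defined likewise. Both operations give partial orders, since the result is the intersection of two linear orders.

## 3 Upper Bounds

Polynomial time computation of maximum regret goes back to [LB11], which builds on the extremal completions of [XC11]. We include the short arguments that we need.

**Proposition 3.1.** With uniform or non-uniform limits, the problem is in NP for scoring rules, maximin and simplified Bucklin. It is in $\Sigma_2^p$ for Copeland$^\alpha$ with rational $\alpha$.

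*Proof.* For the first statement, guess $Q$. It suffices to compute, for all $a\neq b$, the largest possible advantage of $b$ over $a$.

If $(a,b)\notin Q_i$, one extension of $Q_i$ puts $b$ at its highest and $a$ at its lowest possible position. If $(a,b)\in Q_i$, consider the block consisting of $a$, $b$ and the alternatives between them in $Q_i$. In any extension, this block can be made consecutive without raising $a$ or lowering $b$. The alternatives outside the block that are above $b$ in $Q_i$ must precede it, those below $a$ must follow it, and any number of the others may precede it. So we can list all undominated pairs of positions of $a$ and $b$ in each vote.

For scoring rules, add up the best differences. For simplified Bucklin, fix thresholds $j,j'$. Dynamic programming over the votes, with two counters, decides whether $b$ can have a majority in the top $j$ positions while $a$ has none in the top $j'$.

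For maximin, fix $x\ne a$ and maximize $\min_yN(b,y)-N(a,x)$. In every vote, put $x$ above $a$ if possible, and then put $b$ as high as possible. This is optimal, because putting $x$ above $a$ in one more vote gains 1 and costs the minimum at most 1.

For Copeland$^\alpha$, guess $Q$ and one completion for each $a\neq c$. Then check that, in every completion, the regret of $c$ is smaller than each of the regrets so exhibited. ∎

## 4 Hardness Results for Uniform Manipulative Elicitation

### 4.1 Scoring Rules

**Theorem 4.1.** For every nonconstant, polynomial time computable scoring rule, Uniform Manipulative Elicitation is NP-complete, even when the limit is $n-1$.

In this subsection every pair is hidden at most once. In particular, $a\to b$ excludes $b\to a$. Put $\delta_j=\alpha_j-\alpha_{j+1}$, and rescale so that $\alpha_m=0$ and $\max_j\delta_j=1$. Then $1\le\alpha_1<m$, and no alternative can gain more than $m-1$ points in a completion.

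Let $a$ have position $r_i$ in vote $i$, and let $h_i(a)=|\{x:a\to_i x\}|$. The lowest score of $a$ in a completion is $L(a)=\sum_i\alpha_{r_i+h_i(a)}$. Define the *waste* of $a$ as $\omega(a)=m-1-(s(a)-L(a))$. Then

$$\omega(a)=|\{x\ne a:a\not\to x\}|+\sum_i\ \sum_{j=r_i}^{r_i+h_i(a)-1}(1-\delta_j),\tag{1}$$

and all terms on the right are nonnegative.

Our instances have a set $S$ of *rivals*, with $c\notin S$. Two of the rivals are the *guards* $u$ and $v$. Each rival $a$ has an *allowance* $\theta_a$, where $\theta_u=\theta_v=3$ and $5\le\theta_a\le m$ for the other rivals. A profile is *calibrated* if:

- (C1) in every vote, $c$ is either first or below all rivals;
- (C2) $|s(a)-s(c)-(m-\theta_a-5)|\le1$ for every rival $a$;
- (C3) $s(x)\le s(c)-m$ for every $x\notin S\cup\{c\}$.

**Lemma 4.1.** Consider an elicitation of a calibrated profile.

(a) If $c$ is a winner, then $\omega(a)\le\theta_a+13$ for every rival $a$.

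(b) The alternative $c$ is the unique winner if all of the following hold:

- $\omega(a)\le\theta_a$ for every rival $a$;
- no hidden pair contains $c$;
- if $x\to a$ for a rival $a$, then $x$ is a guard and $a$ is not;
- a vote that hides a pair containing a guard hides no other pair.

*Proof.* (a) Let $M$ be the highest score of any rival in any completion, and let rival $b$ attain it. Then $M\ge s(u)\ge s(c)+m-9$.

Complete each vote by listing first $b$ and the alternatives above it in $Q_i$, and then the others. Keep the true order within both parts. This gives $b$ the score $M$. By (C1), it gives $c$ at most $s(c)$: if $c$ is below $b$ in the true vote, its position does not change. Hence $\mathrm{MR}(c)\ge M-s(c)$.

A non-rival never scores more than $s(c)+m-1\le M+8$. Thus $\mathrm{MR}(a)\le M+8-L(a)$ for every rival $a$. Since $c$ wins, $L(a)\le s(c)+8$, and (C2) gives the claim.

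(b) The score of $c$ is fixed. Guards cannot gain points, and the other rivals gain at most 2. So no score exceeds $s(c)+m-7$, and $\mathrm{MR}(c)\le m-7$. Every $x\notin S\cup\{c\}$ has regret at least $2m-9$ in the true profile.

For a rival $a$ we have $L(a)\le s(c)-3$. Put $a$ as low as possible in the votes with $h_i(a)>0$, and keep all other votes true. A guard $g\ne a$ belongs to no hidden pair of the changed votes, so it keeps its score $s(g)\ge s(c)+m-9$. Hence $\mathrm{MR}(a)\ge m-6$. ∎

The next lemma calibrates a profile using votes of a restricted shape. Adjusting scores by rotating alternatives is a standard device; see, for example, [BRR11].

**Lemma 4.2.** Let $\pi$ be a list of $\ell$ alternatives that contains $S$ and ends with $c$. Let $\rho$ be an integer with
$$\rho\ge50\ell^2\log_2m,\qquad m\ge17\ell\rho,\qquad\alpha_1-\alpha_\rho\ge m^{-5}.$$
Every profile that satisfies (C1) and has at most $m^2$ votes can be calibrated in polynomial time by appending votes of the following form. Place $\pi$ consecutively within the top $2\rho$ positions, and then exchange one member of $S\cup\{c\}$ with an alternative ranked above all of $\pi$.

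*Proof.* There is a $w\in\{\rho,\rho+\ell,\dots\}$ with $w+\ell\le2\rho$ such that
$$\alpha_w-\alpha_{w+\ell}\le\frac{\Delta}{8\ell},\qquad\text{where }\Delta=\alpha_1-\alpha_w.$$
Otherwise $\alpha_1-\alpha_{2\rho}\ge m^{-5}(1+\frac1{8\ell})^{\lfloor\rho/\ell\rfloor}\ge m$, which is impossible.

Put $T=(m-\ell)m^8$, so that $T\Delta\ge4m^3$. Append a group of $T$ votes for $c$ and a group of $2T$ votes for each rival. This makes at most $2\ell T$ votes. In all of them, start with $\pi$ in positions $w+1,\dots,w+\ell$, and rotate the other alternatives so that each takes every remaining position equally often.

In the group of $c$, exchange $c$ with the first alternative. In each vote of the group of a rival $a$, exchange $a$ with the alternative in some position of $[w]$, to be chosen below. Property (C1) is preserved.

Define the *excess* of an alternative as its score from the new votes, minus $\alpha_w$ for each new vote. Positions $w+1,\dots,w+\ell$ cost a member of $\pi$ at most $T\Delta/4$ in total. Therefore:

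- The excess of $c$ lies in $[3T\Delta/4,\,T\Delta]$.
- The members of $\pi$ outside $S\cup\{c\}$ have excess at most 0.
- An alternative outside $\pi$ is only lowered by the exchanges. Its excess is at most $2\ell T\cdot w\Delta/(m-\ell)\le T\Delta/4$.

The original scores lie in $[0,m^3]$, so (C3) holds.

Start a rival $a$ in position $w$ in every vote of its group, and raise it one position in one vote at a time. Its excess goes from at most 0 to at least $7T\Delta/4$, in steps of at most 1. No other member of $\pi$ is affected. The excess that (C2) asks for differs from that of $c$ by at most $m^3+m\le T\Delta/2$, so some step achieves (C2). ∎

We reduce from 3-Dimensional Matching, which is NP-complete [GJ79]. An instance consists of three disjoint sets of equal size and a family of triples, each with one element from each set. A *matching* is a family of disjoint triples, and the question is whether some matching covers all elements.

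*Proof of Theorem 4.1.* Let $\sigma\ge10^5$ be an upper bound on the size of the three sets and on the number of triples. Set
$$K=\sigma^3,\qquad R=\sigma^{11},\qquad m=\sigma^{17},$$
and compute the score vector for $m$ alternatives. Fix $p^*$ with $\delta_{p^*}=1$.

We take $J$ disjoint copies of the instance, with $J$ specified below. Their union has sets $X,Y,Z$ of size $q$ and has $t$ triples. If the union has a matching with more than $q-J$ triples, then some copy is perfectly matched.

The elements of $E=X\cup Y\cup Z$ are alternatives. A set $F$ of fillers brings the number of alternatives to $m$. Below, $\pi$ always has length at most $\sigma^5$ and $\rho\in\{R,3R\}$, so the first two inequalities of Lemma 4.2 hold. The profiles to be calibrated have fewer than $m^2$ votes.

**Case 1: $\delta_p\ge1-1/K$ for some $p<3R$.**

Take $J=35$. The alternatives are $E\cup B\cup F\cup\{c,u,v\}$, where $|B|=K$. Let $S=Z\cup\{u,v\}$, let $\theta_z=3q+3$ for $z\in Z$, and let $\pi=(u,v,B,Z,c)$.

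To *place* a short list at position $r$ is to form the following vote. The list occupies consecutive positions starting at $r$. If $r\le m/2$, the remaining members of $\pi$ take the last positions, in the order of $\pi$. If $r>m/2$, then $c$ is first, followed by the remaining members of $\pi$ in that order. All other positions are filled arbitrarily. We create these votes:

- *Gadget votes.* For each $b\in B$ and each triple $(x,y,z)$, place $(z,y,x,b)$ at $p$.
- *Pair votes.* For each guard $g$, place $(g,b)$ at $p$ for every $b\in B$, and place $(g,a)$ at $p^*$ for every $a\in E\cup F$. For each $z\in Z$ and $f\in F$, place $(z,f)$ at $p^*$.

Condition (C1) holds, and $\alpha_1-\alpha_{3R}\ge1/2$. Calibrate the profile by Lemma 4.2 with $\rho=3R$. Each type of vote, including the appended ones, has the following property.

> (G1) At most one member of $Z$ is ranked above some member of $B$. If $z\in Z$ is above $b\in B$, then either a guard lies between them, or the vote is a gadget vote for $b$ and a triple containing $z$.

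Suppose that there is a perfect matching. In each pair vote, hide the placed pair. For each $b\in B$ and each triple of the matching, lift $b$ over the triple in the corresponding gadget vote. No pair is hidden twice. By (1), each guard has waste $2+K(1-\delta_p)\le3$, and each $z\in Z$ has waste $3q+2+K(1-\delta_p)\le\theta_z$. By Lemma 4.1(b), $c$ wins uniquely.

Conversely, suppose that $c$ wins. By Lemma 4.1(a) and (1), each $z\in Z$ satisfies $z\to b$ for all but at most $3q+16$ members $b$ of $B$. At most $2t$ gadget votes hide a pair $\{z,x\}$ or $\{z,y\}$ of their own triple. Since $K>q(3q+16)+2t$, we can fix $b\in B$ such that $z\to b$ for all $z\in Z$ and no gadget vote for $b$ hides such a pair.

Each guard has waste at most 16. So at least $q-32$ members $z$ of $Z$ satisfy both $u\to z$ and $v\to z$. Take such a $z$, and let $z\to_i b$. If a guard $g$ lies between $z$ and $b$ in vote $i$, then $g\to_i b$ by Observation 2.1, because $z\to_i g$ is excluded. At most two votes hide a pair of $b$ with a guard, and by (G1) each accounts for at most one $z$.

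Thus, for at least $q-34$ members $z$ of $Z$, we have $z\to_i b$ in a gadget vote $i$ for $b$ and a triple $(x,y,z)$. By Observation 2.1 and the choice of $b$, that vote also hides $\{x,b\}$ and $\{y,b\}$. No pair is hidden twice, so these triples form a matching. It has more than $q-J$ triples.

**Case 2: $\delta_j<1-1/K$ for all $j<3R$.**

Write $p=p^*$, and note that $p\ge3R$. Take $J=100\sigma^3$. The alternatives are $E\cup D\cup F\cup\{c,u,v\}$, where $|D|=18\sigma+32$. Let $S=D\cup\{u,v\}$, and set
$$\eta=(1-\delta_{p-2})+(1-\delta_{p-1}),\qquad\theta_d=|D|+2+q\eta\quad(d\in D).$$

In this case, to *place* a list at position $r$ is to put it consecutively from $r$, put the remaining members of $(c,D,u,v,E)$ at the top in this order, and fill the other positions with fillers. We create these votes:

- *Gadget votes.* For each $d\in D$ and each triple $(x,y,z)$, place $(d,x,y,z)$ at $p-2$.
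- *Pair votes.* For each guard $g$ and each $a\notin\{c,u,v\}$, place $(g,a)$ at $p$. For each $d\in D$ and $f\in F$, place $(d,f)$ at $p$.

If $\alpha_1-\alpha_R\ge m^{-5}$, calibrate by Lemma 4.2 with $\rho=R$ and $\pi=(D,u,v,E,c)$. Otherwise, append two kinds of votes:

1. Votes that begin with $c\succ D\succ u\succ v$, in which the other alternatives go through $4m^3$ full rotations.
2. For each $a\in S\cup\{c\}$, a group of $4m^3$ votes, each placing $(a)$ at some position between $R$ and $m$.

There are at most $8m^4$ such votes, and they satisfy (C1). Define the *deficit* of an alternative as the number of points by which it falls short of being first in all of them. An alternative outside $S\cup\{c\}$ is last once in each rotation, so its deficit is at least $4m^3$. A member of $S\cup\{c\}$ incurs a deficit of at most $8/m$ outside its own group. By moving it within its own group one position at a time, we can bring its deficit within $1/2$ of any value in $[1,4m^3]$, without affecting the other members.

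Bring the deficit of $c$ within $1/2$ of $2m^3$. This gives (C3). The deficits that (C2) asks for differ from that of $c$ by at most $m^3+m$, so we can achieve them too.

Whichever calibration is used, every vote has the following property.

> (G2) If $d\in D$ is above $e\in E$, then either a guard in one of the top $2R$ positions lies between them, or the vote is a gadget vote for $d$ and a triple containing $e$.

Suppose that there is a perfect matching. In each pair vote, hide the placed pair. For each $d\in D$ and each triple of the matching, drop $d$ below the triple in the corresponding gadget vote. No pair is hidden twice. Each guard has waste 2, and each $d\in D$ has waste $\theta_d$. By Lemma 4.1(b), $c$ wins uniquely.

Conversely, suppose that $c$ wins, so that each guard has waste at most 16. Call $e\in E$ *exposed* if $g\to_i e$ for some guard $g$ that is in the top $2R$ positions of vote $i$. By the case assumption, such a vote contributes at least $\min\{h_i(g),17K\}/K$ to $\omega(g)$. Hence each guard exposes at most $16K$ elements.

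At least $18\sigma$ members $d$ of $D$ satisfy both $u\to d$ and $v\to d$. At most $3t\le3J\sigma$ gadget votes hide a pair within their own triple. So we can fix one of these $d$ for which at most $J/6$ of its gadget votes do so. Call an element *bad* if it is exposed or belongs to the triple of one of these at most $J/6$ votes, and *good* otherwise. At most $32K+J/2$ elements are bad.

Let $e$ be good and let $d\to_i e$. The first possibility in (G2) would make $e$ exposed, by Observation 2.1. So $i$ is a gadget vote for $d$ whose triple contains $e$, and it hides no pair within the triple. Applying Observation 2.1 again, we get

> (∗) $d\to_i e'$ for every member $e'$ of the triple that is ranked above $e$.

We now count distinct terms of (1) for $d$.

- A good $x\in X$ contributes at least $1-\delta_{p-2}$. Indeed, either $d\not\to x$, or the vote hiding $\{d,x\}$ has a term with $j=p-2$.
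- A good $y\in Y$ contributes at least $1-\delta_{p-1}$. Indeed, if $d\to_i y$, then $h_i(d)\ge2$ by (∗).
- A good $z\in Z$ with $d\not\to z$ contributes 1.

Let $\beta$ be the number of bad elements of $X\cup Y$. The first two items sum to at least $q\eta-\beta$. Since $\omega(d)\le|D|+15+q\eta$, at most $|D|+15+\beta$ good elements $z\in Z$ have $d\not\to z$. The number of good $z\in Z$ with $d\to z$ is therefore at least
$$q-(32K+J/2)-|D|-15>q-J.$$
By (∗), the votes that hide these pairs hide the pairs of $d$ with their entire triples. Hence the triples form a matching.

In both cases, the reduction is correct and runs in polynomial time. Proposition 3.1 gives membership in NP. ∎

The converse directions used only that $c$ is one of the winners. So Theorem 4.1 also holds in the co-winner model.

### 4.2 Maximin Voting Rule

**Theorem 4.2.** For maximin, Uniform Manipulative Elicitation is NP-complete, even when the limit is $n-3$.

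*Proof.* We reduce from 3-SAT with three distinct variables in each clause [GJ79]. The *items* are the variables, the clauses and a symbol $\bot$. Each item $e$ has three sets of items, $A_1(e),A_2(e),A_3(e)$:

- For a variable $x$, these are the clauses containing $\neg x$, the clauses containing $x$, and $\{\bot\}$.
- For a clause, $A_j$ consists of the variable of its $j$th literal.
- For $\bot$, all three sets consist of all the variables.

A selection of indices $j(e)\in[3]$ is *consistent* if no two items satisfy both $e'\in A_{j(e)}(e)$ and $e\in A_{j(e')}(e')$. In a consistent selection, no variable selects 3. Reading 1 as true and 2 as false, we see that a consistent selection exists exactly when the formula is satisfiable.

Let $M_j(e)$ be the union of the two sets $A_i(e)$ with $i\ne j$. Every item lies in at most one of the three sets of $e$, or in all three. Hence
$$\bigcap_{i\ne j}M_i(e)=A_j(e).\tag{2}$$

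For each item $e$, create an alternative $b_e$ and a set $Z_e$ of 19 alternatives. Let $B=\{b_e\}_e$ and $Z=\bigcup_eZ_e$. Add $c$ and $G=\{g_1,\dots,g_n\}$, where $n=5|Z|+3$. The $n$ votes are as follows.

1. For each item $e$, each $z\in Z_e$ and each $j\in[3]$, the *$j$th vote of $z$*:
$$z\succ G\succ B\setminus\{b_e\}\succ\bigcup_{e'\in M_j(e)}Z_{e'}\succ b_e\succ(\text{rest of }Z)\succ c.$$
2. For each item $e$ and each $z\in Z_e$, two votes $G\succ b_e\succ z\succ B\setminus\{b_e\}\succ Z\setminus\{z\}\succ c$.
3. Two votes $B\succ Z\succ G\succ c$.
4. One vote $c\succ G\succ B\succ Z$.

In the $i$th vote of the profile, $G$ is ordered cyclically, starting from $g_i$. Thus $N(g_i,g_{i-1})=1$, with indices taken modulo $n$. Also $s(c)=1$, and $N(b,g)=2$ for $b\in B$ and $g\in G$. For $z\in Z_e$ we have $N(z,b_e)=3$, and $N(z,x)\ge5$ for every other $x$.

Suppose that a consistent selection exists. For each $z\in Z_e$, drop $z$ to just below $b_e$ in its two votes with index different from $j(e)$. In one vote of group 3, lift the first member of $G$ to the top. In three votes of group 2, lift $c$ to the top. By (2) and consistency, a pair within $Z$ is hidden at most three times. The same bound is immediate for all other pairs.

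In every completion, $c$ scores at least 1. The members of $Z$, $B$ and $G$ score at most 3, 2 and 1, respectively. So $\mathrm{MR}(c)\le2$. In the completion that carries out all the lifts and drops, $c$ scores 4 and everyone else scores at most 1. So $c$ wins uniquely.

Conversely, suppose that $c$ wins uniquely. Let $M\ge3$ be the highest score of an alternative other than $c$ in any completion. In a completion attaining $M$, we may move $c$ to the bottom of every vote outside group 4. This lowers no other score, so $\mathrm{MR}(c)\ge M-1$.

The score of $c$ never exceeds $4\le M+1$. Since $\mathrm{MR}(z)>M-1$, every $z\in Z_e$ must have score at most 1 in some completion. Hence $\{z,b_e\}$ is hidden in at least two of the three votes of $z$. Choose $j(z)$ such that it is hidden in both votes of $z$ with index different from $j(z)$. Some seven members of $Z_e$ share the same value, which we call $j(e)$.

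Suppose that items $e,e'$ violate consistency. Take $z$ among the seven members of $Z_e$, and $z'$ among the seven members of $Z_{e'}$. Two votes of $z$ have $z\succ z'\succ b_e$ and hide $\{z,b_e\}$. Two votes of $z'$ have $z'\succ z\succ b_{e'}$ and hide $\{z',b_{e'}\}$. One of these four votes does not hide $\{z,z'\}$. By Observation 2.1, either a vote of $z$ hides $\{z',b_e\}$, or a vote of $z'$ hides $\{z,b_{e'}\}$.

For each $z'$, the first event occurs for at most three $z$. For each $z$, the second occurs for at most three $z'$. This covers at most 42 of the 49 pairs $(z,z')$, a contradiction. So the selection is consistent. ∎

### 4.3 Copeland$^\alpha$ Voting Rule

We use a variant of the min-max clique problem of Ko and Lin [KL95].

**Lemma 4.3.** The following problem is $\Sigma_2^p$-hard. The input is a graph whose vertices are partitioned into pairs $V_1,\dots,V_r$, and an integer $\kappa\in[r]$. Decide whether some *transversal*, that is, a set with exactly one vertex from each pair, contains no independent set of size $\kappa$.

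*Proof.* Deciding $\exists x\,\forall y\,\neg\psi(x,y)$ for a 3-CNF formula $\psi$ is $\Sigma_2^p$-complete [Sto76, Wra76]. For each variable $x_i$, create a pair of vertices labeled $x_i$ and $\neg x_i$. For each occurrence of a literal in $\psi$, create a pair of vertices both labeled by that literal. Join vertices of different pairs if their labels are complementary or if they come from the same clause. Let $\kappa$ be the number of $x$-variables plus the number of clauses.

A transversal determines an assignment to $x$. It contains an independent set of size $\kappa$ exactly when this assignment extends to one satisfying $\psi$. ∎

**Theorem 4.3.** For every rational $\alpha\in[0,1]$, Uniform Manipulative Elicitation is $\Sigma_2^p$-complete for Copeland$^\alpha$, even when the limit is $n-2$.

*Proof.* We reduce from the problem of Lemma 4.3. Let $Z=\{z_1,\dots,z_r\}$, and let $Y$ contain an alternative $y_e$ for each edge $e$. For a vertex $v$, let $Y_v=\{y_e:v\in e\}$. Put $X=Y\cup Z$ and $t=|X|$. Add $c,w,d$ and a set $G$ of $20t+1$ dummies. Start with these votes:

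- for each $i\in[r]$ and $v\in V_i$, the *gadget vote* $z_i\succ Y_v\succ c\succ w\succ\cdots$;
- five votes $Y\succ c\succ w\succ G\succ Z\succ d$.

So far, each $z\in Z$ has margin $-2r-1$ over both $c$ and $w$, and each $y\in Y$ has margin $9-2r$ over both.

We now use McGarvey's construction [McG53]. The two votes $a\succ b\succ\tau$ and $\mathrm{reverse}(\tau)\succ a\succ b$ add 2 to the margin of $a$ over $b$ and change no other margin. We treat the list $Y\succ Z$ as a single alternative, and never reverse it internally. Add $2r+2$ to its margin over $w$ and $2r-6$ to its margin over $c$. The resulting margins are:

| | over $w$ | over $c$ |
|---|---|---|
| $z\in Z$ | $1$ | $-7$ |
| $y\in Y$ | $11$ | $3$ |

With further such votes, arrange the following.

- The alternative $d$ and all dummies beat every member of $X$.
- The dummies form a regular tournament.
- The alternative $w$ beats $c$ and $d$, and $c$ beats $d$.
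- The alternatives $c$, $d$ and $w$ beat exactly $15t-r-1$, $14t+r-\kappa$ and $16t-2$ dummies, respectively.

Let $w$ have margin 1 over each dummy it beats. Give all other contests in this list a margin of absolute value at least 5. The number of votes is odd, so $\alpha$ plays no role. We have
$$s(c)=15t,\qquad s(d)=15t+r-\kappa,\qquad s(w)=16t.$$

A completion changes a margin by at most 4. So the only contests that can change are those within $X$, those between $Z$ and $w$, those between $Y$ and $c$, and the wins of $w$ over dummies. Consequently, in every completion:

- $d$ scores exactly $s(d)\le16t$;
- $c$ scores at most $16t$;
- every member of $X\cup G$ scores at most $11t+3\le s(d)$.

Suppose that a transversal $T$ contains no independent set of size $\kappa$. For each $v\in T\cap V_i$, hide in the gadget vote of $v$ all pairs between $\{z_i\}\cup Y_v$ and $\{c,w\}$. These are adjacent blocks, so the result is a partial order. In one of the five votes, drop $w$ below $G$. No pair is hidden more than twice.

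Consider any completion. Let $I$ be the set of $v\in T$ whose gadget vote now ranks $w$ above its $z_i$. Such a vote ranks $c$ above $Y_v$. So $c$ beats $y_e$ for each of the $e(I)$ edges $e$ inside $I$. The lead of $w$ over $c$ is thus at most $t+|I|-e(I)$. Deleting an endpoint of each edge leaves an independent subset of $I$, so $|I|-e(I)\le\kappa-1$. Every other alternative leads $c$ by at most $r-\kappa<t$. Hence $\mathrm{MR}(c)\le t+\kappa-1$.

Some completion gives $w$ the score $16t+r$. In it, every alternative other than $c$ and $w$ has regret at least $t+\kappa$. Another completion gives $w$ the score 2, and hence regret at least $15t-2\ge t+\kappa$. So $c$ wins uniquely.

Conversely, suppose that every transversal contains an independent set of size $\kappa$. Consider any elicitation that respects the limit, and let $U=\{i:z_i\to w\}$. No score in a completion exceeds $16t+|U|$, so
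$$\mathrm{MR}(d)\le t+\kappa-r+|U|.$$

For each $i\in U$, assign $z_i$ to one vote in which $z_i\to w$. If this is a gadget vote, it belongs to a vertex of $V_i$, and we call that vertex $v_i$. For all remaining $i\in[r]$, choose $v_i\in V_i$ arbitrarily. The transversal $\{v_1,\dots,v_r\}$ contains an independent set $I$ of size $\kappa$. The set $U'=\{i\in U:v_i\in I\}$ has at least $\kappa-r+|U|$ elements.

Complete the $j$th vote as follows. Take the alternatives $z_i$, $i\in U'$, that are assigned to it. Add all alternatives that are below one of them in $Q_j$ and above $w$ in the true vote. Move this set to just below $w$, preserving its order. The result extends $Q_j$, because $Q_j$ is transitive and each assigned $z_i$ is incomparable with $w$.

In this completion, $w$ scores at least $16t+|U'|$. The alternative $c$ overtakes some $y\in Y$ only in a vote with $z_i\succ y\succ w$ for an assigned $z_i$. All votes other than the gadget votes rank $Y$ above $Z$. So this vote is the gadget vote of some $v\in I$ with $y\in Y_v$. Since $I$ is independent, $c$ overtakes each $y$ at most once, which does not overturn a margin of 3. Thus $c$ scores at most $15t$, and
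$$\mathrm{MR}(c)\ge t+|U'|\ge\mathrm{MR}(d).$$
So $c$ does not win uniquely. Membership in $\Sigma_2^p$ is Proposition 3.1. ∎

**Corollary 4.1.** For rational $\alpha\in[0,1]$, Manipulative Elicitation with Candidate Pair Limit is $\Sigma_2^p$-complete for Copeland$^\alpha$.

### 4.4 Simplified Bucklin Voting Rule

**Theorem 4.4.** For simplified Bucklin, Uniform Manipulative Elicitation is NP-complete, even when the limit is $n-1$.

*Proof.* Take an instance of 3-Dimensional Matching with three sets of size $q$ and with $t$ triples. By repeating triples, we may assume $t\ge q+1$. The alternatives are the elements together with $c$ and $d$, so $m=3q+2$. The votes are:

- one vote $x\succ y\succ z\succ c\succ\cdots$ for each triple $(x,y,z)$;
- $t+m$ votes $c\succ d\succ\cdots$;
- $m+2q+1$ votes $d\succ c\succ\cdots$.

A strict majority consists of $t+m+q+1$ votes. No alternative is first in that many votes. Each of $c$ and $d$ belongs to a hidden pair in at most $m-1$ votes. So both have score at most 2 in every completion.

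Given a perfect matching, lift $c$ to the top in its $q$ votes and in one vote of the last group. No other alternative can rise, so all others always have score at least 2, and $\mathrm{MR}(c)=0$. Some completion gives $c$ the score 1, so every other alternative has positive maximum regret. Hence $c$ wins uniquely.

Conversely, suppose that $c$ wins uniquely. Then some completion gives $c$ the score 1, since otherwise $\mathrm{MR}(d)\le\mathrm{MR}(c)$. In this completion, $c$ is first in at least $q+1$ additional votes. At most one of these is in the last group, because $\{c,d\}$ is hidden at most once. Each of the others hides all three pairs of $c$ with its triple. So we obtain $q$ disjoint triples. ∎

## 5 Conclusion and Future Work

A single limit, common to all pairs, makes manipulative elicitation intractable for every nonconstant, efficiently computable scoring rule, and for maximin, Copeland$^\alpha$ and simplified Bucklin. For Copeland$^\alpha$, the problem is complete for the second level of the polynomial hierarchy.

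These are worst-case results, and our reductions use limits close to $n$. Small limits can offer little protection. Consider a scoring rule with $\alpha_m=0$. Elicit $k$ votes completely, and in the others reveal only which alternatives are below $c$, as in the attack of [Dey17]. Then $\mathrm{MR}(c)\le n\alpha_1-s(c)$, while every other alternative has maximum regret at least $(n-2k)\alpha_1$. So the attack succeeds whenever $s(c)>2k\alpha_1$. We leave open the complexity when $k$ is a positive constant or a fixed fraction of $n$.
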